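\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\bs}{\boldsymbol}
\newcommand{\efq}{\mathbb{F}_q}
\newcommand{\bk}{\bs{k}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bA}{\bs{A}}
\newcommand{\ba}{\bs{a}}
\newcommand{\gk}{g_{\bk}}

\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator{\ex}{E}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\weight}{w}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title[A short proof of the Shany--Zamir bound]{A short proof of the
Shany--Zamir lower bound on the average entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f\colon\efq^n\to\efq^n$ be any function, and let $\bA$ be uniform
on $\efq^n$. Shany and Zamir proved that the collision probability of
$f(\bA)+(k_1A_1,\ldots,k_nA_n)$, averaged over $\bk\in\efq^n$, is at
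most $(2-1/q)^n/q^n$, so that the average R\'enyi entropy is within
$n$ bits of $\log_2(q^n)$. This note gives a proof in a few lines: the
average collision probability is largest for $f=0$, where it is the
$n$th power of the probability that two random field elements have
product zero.
\end{abstract}

\maketitle

\section{Introduction}

Let $\efq$ be the field with $q$ elements, and let $\bA$ be a uniform
random vector in $\efq^n$. For a typical $\bk\in\efq^n$, the
product\footnote{Vectors are multiplied coordinatewise:
$\bk\bx:=(k_1x_1,\ldots,k_nx_n)$. The $i$th coordinate of $f(\bx)$ is
denoted by $f_i(\bx)$, and logarithms are binary.} $\bk\bA$ retains
much of the randomness of $\bA$. How much of it can be destroyed by
adding a function $f(\bA)$ that has to be chosen without knowing $\bk$?

To make the question precise, let $B$ be a random variable with
finitely many values and with mass function $p$. Its {\it collision
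probability} $\cp(B):=\ex p(B)$ is the chance that two independent
samples of $B$ agree. Its {\it R\'enyi entropy} is
$H_2(B):=-\log\ex p(B)$, and its {\it Shannon entropy} is
$H(B):=-\ex\log p(B)$. As the logarithm is concave,
$H(B)\geq H_2(B)$.

The question was answered in these terms by Shany and Zamir \cite{SZ},
and their bound is used in \cite{Zamir} to show that a certain channel
with side information has capacity at most one bit. The case $n=1$
belongs to a line of work going back to Carlitz \cite{Car}. In that
case, the collisions of $f(x)+kx$ are counted directly in the proof of
Lemma 21 of \cite{KLSS}, and with additive characters in Lemma 3.4 of
\cite{CS}. For general $n$, the only earlier proof known to us is that
of \cite{SZ}.

The purpose of this note is to give a simpler proof of the two theorems
of \cite{SZ}, which read as follows.

\begin{theorem}[Shany--Zamir]\label{thm:main}
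Fix a prime power $q$, an integer $n\geq1$ and any function
$f\colon\efq^n\to\efq^n$. Put $\gk(\bx):=f(\bx)+\bk\bx$ for
$\bk,\bx\in\efq^n$. If $\bA$ is uniform on $\efq^n$, then
$$
\frac{1}{q^n}\sum_{\bk\in\efq^n}H_2(\gk(\bA))\geq
\log(q^n)-n\log\left(2-\frac1q\right).
$$
\end{theorem}

\begin{theorem}[Shany--Zamir]\label{thm:main2}
In the setting of Theorem \ref{thm:main},
\begin{equation}\label{eq:main2}
\frac{1}{q^n}\sum_{\bk\in\efq^n}\cp(\gk(\bA))\leq
\left(\frac{2q-1}{q^2}\right)^n=\frac{1}{q^n}\left(2-\frac1q\right)^n.
\end{equation}
Equality holds if and only if\,\footnote{Only the ``if'' part is stated
in \cite{SZ}, although the converse can also be read off from the proof
given there.} each $f_i(\bx)$ is a function of $x_i$ alone.
\end{theorem}

Theorem \ref{thm:main} follows on applying $-\log$ to
(\ref{eq:main2}), since by convexity the average of $-\log\cp$ is at
least $-\log$ of the average of $\cp$.

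The idea of the proof below is that {\it adding $f$ never increases the
average collision probability}. The function $f$ is the only thing that
ties the coordinates together, so once it is removed they are
independent, and it remains to count the solutions of $uv=0$ in
$\efq^2$. In \cite{SZ}, by contrast, one conditions on the Hamming
distance $d$ between two inputs, shows that they collide for either $0$
or $q^{n-d}$ values of $\bk$, counts the pairs at each distance, and
evaluates the resulting binomial sum. The comparison with $f=0$ makes
the conditioning, both counts and the summation unnecessary.

The ingredients are standard. As in \cite{SZ}, we start with two
independent inputs, a step taken from the proof of the Leftover Hash
Lemma (see, e.g., \cite{Sti}). We then use the fact that a nonempty
fiber of a linear map is a translate of the kernel. This fact also lies
behind the alternative ``$0$ or $q^{n-d}$'' of \cite{SZ}. Together with
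factorization over coordinates, it appears in the study of the equation
$ab=x$, for fixed $x$, in a finite ring; see Lemmas 2.3 and 2.5 of
\cite{Dol}. None of the cited results is assumed below.

For completeness, we also give a short derivation of the remaining
result of \cite{SZ}, which shows that the bound of Theorem
\ref{thm:main} is attained when $q$ is odd.

\begin{proposition}[Shany--Zamir]\label{prop:tight}
In the setting of Theorem \ref{thm:main}, take
$f(\bx)=(x_1^2,\ldots,x_n^2)$. Then the average of $H(\gk(\bA))$ over
$\bk\in\efq^n$ is $\log(q^n)-n(1-1/q)$. The average of $H_2(\gk(\bA))$
has the same value for even $q$, and is $\log(q^n)-n\log(2-1/q)$ for
odd $q$.
\end{proposition}

\section{Proof of Theorem \ref{thm:main2}}\label{sec:proof}

Take $\bK,\bA,\bA'$ independent and uniform on $\efq^n$. The average in
(\ref{eq:main2}) is the probability that
$g_{\bK}(\bA)=g_{\bK}(\bA')$, that is,
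\begin{align}
\pr\big(\bK(\bA-\bA')=f(\bA')-f(\bA)\big)
&\leq\pr\big(\bK(\bA-\bA')=\bs{0}\big)\label{eq:compare}\\
&=\left(\frac{2q-1}{q^2}\right)^n.\label{eq:zero}
\end{align}
Here (\ref{eq:compare}) holds because, once $\bA$ and $\bA'$ are fixed,
the event on the left is a linear system in $\bK$, whose solution set
is either empty or a translate of that of the homogeneous system on the
right. For (\ref{eq:zero}), the $2n$ coordinates of $\bK$ and
$\bA-\bA'$ are independent and uniform, and $uv=0$ for exactly $2q-1$
of the $q^2$ pairs $(u,v)\in\efq^2$.

Equality holds in (\ref{eq:compare}) exactly when the system
$\bk(\ba-\ba')=f(\ba')-f(\ba)$ has a solution $\bk$ for all $\ba,\ba'$.
This says that $f_i(\ba)=f_i(\ba')$ whenever $a_i=a_i'$, which is the
stated condition. \qed

\section{Proof of Proposition \ref{prop:tight}}

Since $\gk(\bx)-\gk(\ba)=(\bx-\ba)(\bx+\ba+\bk)$, the fiber of $\gk$
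containing $\ba$ is $\prod_i\{a_i,-a_i-k_i\}$. It has
$2^{\weight(\bk+2\ba)}$ elements, where $\weight$ counts nonzero
coordinates. Therefore
\begin{align*}
H(\gk(\bA))&=\log(q^n)-\ex\weight(\bk+2\bA),\\
\cp(\gk(\bA))&=q^{-n}\ex 2^{\weight(\bk+2\bA)}.
\end{align*}
For each $\ba$, the average of $\weight(\bk+2\ba)$ over $\bk$ is
$n(1-1/q)$, which gives the claim on $H$. If $q$ is even, then
$\bk+2\bA=\bk$, and so $H_2(\gk(\bA))=H(\gk(\bA))$ for every $\bk$. If
$q$ is odd, then $\bk+2\bA$ is uniform for every $\bk$. Hence
$\cp(\gk(\bA))$ does not depend on $\bk$, and it equals
$q^{-n}(2-1/q)^n$ by the equality case of Theorem \ref{thm:main2}. \qed

\begin{remark}
The comparison (\ref{eq:compare}) uses neither division nor the
uniformity of $\bA$: it is enough that $\bK$ is uniform and independent
of $(\bA,\bA')$, and that $\bk\mapsto\bk(\ba-\ba')$ is additive. Thus
$f=0$ still maximizes the average collision probability if $\efq$ is
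replaced by any finite ring $R$, and $\bA$ has any distribution on
$R^n$. For uniform $\bA$ the maximum is $z^n$, where $z$ is the
proportion of pairs $(u,v)\in R^2$ with $uv=0$.
\end{remark}

\end{document}
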